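# Single-Timescale Actor-Critic Provably Tolerates Replay but Not Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-timescale actor-critic when the critic learns from stored tuples whose next actions were chosen by earlier actors, with no off-policy correction. Each critic update then applies the Bellman evaluation operator of a mixture of past policies. We prove that the actor attains the optimal value for **every** constant stepsize, provided that the weight of each past policy decreases to zero. The age of the data need not be bounded. With exponential forgetting over $D$ iterations, the last iterate converges at the rate $O((D+\beta\log|\mathcal A|)/((1-\gamma)K))$, where $1/\beta$ is the stepsize and $K$ is the number of iterations. We also determine exactly which finitely supported age distributions guarantee convergence for all MDPs and stepsizes. Under simultaneous updates, they are the nonincreasing ones. Thus a uniform mixture of any number of recent policies converges, whereas a delay of one iteration can make the actor cycle forever.

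## 1 Introduction

Actor-critic (Konda and Tsitsiklis, 2000) solves a Markov decision process (MDP) by maintaining a policy, the actor, together with an estimate of its action-value function, the critic. In the single-timescale setting, the critic takes one step for each step of the actor. Fu, Yang, and Wang (2020) prove that such a method finds a globally optimal policy. Their "double contraction" argument shows that the amount by which the critic overestimates the current actor decays geometrically.

That argument needs the critic to evaluate the newest actor. In each tuple $(s,a,r,s',a')$, the next action $a'$ must come from the policy that has just been computed, even when the transitions are reused. Implementations often depart from this requirement. Replay buffers are used without correction (Peng et al., 2019; Fedus et al., 2020), and distributed workers act with outdated policies (Espeholt et al., 2018). The usual analysis treats staleness as a perturbation and controls it by slowing down the actor. This gives up the large actor steps that motivate the single-timescale setting. We therefore ask:

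> *Which mixtures of past actors can the critic evaluate so that single-timescale actor-critic remains globally optimal at every stepsize?*

The answer depends on the shape of the age distribution. Arbitrarily old data are harmless to convergence if the weight of each policy only fades. If older data receive more weight than newer data at even one age, there is an MDP on which the actor cycles.

The difficulty is that a mixture of past actors need not improve on the current critic, so double contraction breaks down. We recover it in an averaged form. Fading weights make the regret of the mixture nonnegative, and each unit of regret that is permanently incurred raises the critic above its own running average. Since the critic is bounded, the regret must be small. For the converse, we use linear programming duality to build states that amplify a periodic signal in any prescribed direction, and connect finitely many of them in a loop.

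**Contribution.** First, we prove global optimality under arbitrary fading weights, which may be adaptive, state-dependent, and of unbounded age. We give last-iterate rates for exponential forgetting and finite buffers, allowing errors in the critic. Second, we classify all finitely supported age distributions. The classification shows that the order of the updates matters. A uniform mixture of the last three policies always converges under simultaneous updates, but it can cycle if the actor is updated first.

**Related Work.** The recursion of Fu et al. (2020) is a form of mirror descent modified policy iteration (Geist et al., 2019). Liu et al. (2025) prove an $O(1/K)$ last-iterate rate for every constant stepsize. Li et al. (2025) treat Markovian data, and Chen et al. (2026) treat regularization and coordinate-wise critic steps. The guarantees for arbitrary stepsizes in this line of work concern a critic that evaluates the current actor. We recover the order of the bound of Liu et al. (2025) for the KL actor and zero initial critic, and show that exponential replay costs only an additive term. Shen et al. (2020) analyze bounded delays, and Kumar et al. (2026) use a replay buffer, both with small or decaying stepsizes. Peng et al. (2026) use replay to fit the actor. For greedy actors, Williams and Baird (1993) show that asynchronous policy iteration can cycle. Our counterexamples update all coordinates synchronously and use a softmax actor that accumulates all past critics.

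Several ingredients have earlier sources. The averaging effect of KL regularization is studied by Azar et al. (2012) and Vieillard et al. (2020). Gofer and Mansour (2016) show that exponential weights has nonnegative regret. Kash et al. (2020) deduce convergence of averaged action values from an assumed two-sided regret guarantee, and Lemma 5.2 is of that type. With constant stepsizes and stale policies, no such guarantee holds against arbitrary sequences, so we have to derive one from the Bellman recursion. Our weighted summation by parts is related to the multiplier inequalities of Zames and Falb (1968) and Lessard et al. (2016). Prescribing a cycle and then fitting an instance to it is also the approach of Goujaud et al. (2023) to the heavy-ball method.

**Roadmap.** §2 and §3 describe the setting and the algorithm. §4 states the results, and §5 explains the main lemmas. The appendices contain the full proofs.

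**Notation.** Inequalities between functions are pointwise, and $\|\cdot\|$ is the supremum norm. We write $f^-=\max\{-f,0\}$ and $H=(1-\gamma)^{-1}$. Sums over $t<k$ start at $t=0$.

## 2 Background

### 2.1 Discounted MDP

We consider an MDP with finite state and action spaces $\mathcal S$ and $\mathcal A$, kernel $P$, reward $r\colon\mathcal S\times\mathcal A\to[0,1]$, and discount factor $\gamma\in(0,1)$. For a policy $\pi$, a function $Q$ of $(s,a)$, and a function $f$ of $(s,a,s')$ or of $s'$ alone, let
$$
\langle\pi,Q\rangle(s')=\sum_{a'}\pi(a'|s')Q(s',a'),\qquad [\mathbb Pf](s,a)=\sum_{s'}P(s'|s,a)f(s,a,s').
$$
We write $\mathbb P^\pi Q=\mathbb P\langle\pi,Q\rangle$ and $\mathbb T^\pi Q=(1-\gamma)r+\gamma\mathbb P^\pi Q$. The fixed point $Q^\pi$ of $\mathbb T^\pi$ takes values in $[0,1]$. We denote an optimal policy by $\pi^*$, and set $Q^*=Q^{\pi^*}$ and $V^*=\max_aQ^*(\cdot,a)$.

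### 2.2 Actor-Critic Method

Given $\beta>0$, the population updates of Fu et al. (2020) are
$$
\pi_{k+1}\propto\pi_k\exp(Q_k/\beta),\qquad Q_{k+1}=\mathbb T^{\pi_{k+1}}Q_k. \tag{2.1}
$$
Since $\langle\pi_{k+1}-\pi_k,Q_k\rangle\ge0$, they satisfy
$$
Q_{k+1}-Q_k\ge\gamma\mathbb P^{\pi_k}(Q_k-Q_{k-1}). \tag{2.2}
$$
This is the inequality behind double contraction.

## 3 Algorithms

We start from $Q_0=0$ and the uniform policy $\pi_0$, and set $\pi_j=\pi_0$ for $j<0$.

**Actor Update.** We keep the actor of (2.1), so that
$$
\pi_k\propto\exp(W_k/\beta),\qquad W_k=\sum_{t<k}Q_t. \tag{3.1}
$$

**Critic Update.** When the two updates run simultaneously, the policies available at iteration $k$ are $\pi_0,\dots,\pi_k$. Let $w_{k,i}(s,a,s')\ge0$ be the share of next actions at $(s,a,s')$ that come from $\pi_i$, with $\sum_{i=0}^kw_{k,i}=1$. Regression on the uncorrected targets gives
$$
\mu_k=\sum_{i=0}^kw_{k,i}\pi_i,\qquad V_k=\langle\mu_k,Q_k\rangle,\qquad Q_{k+1}=(1-\gamma)r+\gamma\mathbb PV_k+\epsilon_{k+1}. \tag{3.2}
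$$
Here $\epsilon_{k+1}$ collects the statistical and approximation errors. Although $\mu_k$ may depend on the whole triple $(s,a,s')$, the operator $\mathbb P^{\mu_k}$ is still a stochastic matrix.

### 3.1 Age Profiles

An *age profile* is a finitely supported probability vector $\alpha=(\alpha_j)_{j\ge-1}$. It defines the algorithm (3.1)–(3.2) with
$$
\mu_k=\sum_{j\ge-1}\alpha_j\pi_{k-j}. \tag{3.3}
$$
The index $-1$ allows the actor to move first. Thus $\alpha_{-1}=1$ gives (2.1), $\alpha_0=1$ gives simultaneous updates with fresh data, and $\alpha_1=1$ gives a delay of one iteration.

### 3.2 Linear Function Approximation

Let $Q_k=\varphi^\top\omega_k$ and $\pi_k\propto\exp(\varphi^\top\theta_k)$, where $\varphi(s,a)\in\mathbb R^d$ and $\|\varphi(s,a)\|_2\le1$. At iteration $j$, draw **one** tuple with $(s_j,a_j)\sim\rho$, $s_j'\sim P(\cdot|s_j,a_j)$, and $a_j'\sim\pi_j(\cdot|s_j')$, using fresh randomness and a fixed distribution $\rho$. Write $\varphi_j=\varphi(s_j,a_j)$ and $\varphi_j'=\varphi(s_j',a_j')$. Starting from $\theta_0=\omega_0=0$, set
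$$
\theta_{k+1}=\theta_k+\omega_k/\beta,\qquad
\omega_{k+1}=\Big(\sum_{j\in\mathcal B_k}\varphi_j\varphi_j^\top\Big)^\dagger\sum_{j\in\mathcal B_k}\varphi_j\big((1-\gamma)r(s_j,a_j)+\gamma\varphi_j'^\top\omega_k\big), \tag{3.4}
$$
where $\dagger$ denotes the pseudoinverse. The *full buffer* is $\mathcal B_k=\{0,\dots,k\}$. The *buffer of length $D$* is $\mathcal B_k=\{k-D+1,\dots,k\}$, where tuples with negative indices are drawn before the first iteration. Stored actions are never resampled or reweighted.

## 4 Theoretical Results

Our positive results rest on one condition.

**Assumption 4.1 (Fading Weights).** For all $0\le i\le k$, we have $w_{k+1,i}\le w_{k,i}$.

The condition covers the uniform mixture of all past policies, the uniform mixture of the last $D$ policies, and exponential forgetting, $\mu_k=(1-1/D)\mu_{k-1}+\pi_k/D$. It also covers a target actor that is overwritten by the current actor at arbitrary state-dependent times. Theorems 4.2 and 4.3 hold pathwise, so the weights and errors may depend on the history in any way.

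**Theorem 4.2.** *Suppose that Assumption 4.1 holds, that $w_{k,i}\to0$ as $k\to\infty$ for each $i$, and that $\sum_{k\ge1}\|\epsilon_k\|/k<\infty$. Then $Q^{\pi_k}\to Q^*$ for every $\beta>0$.*

The proof is in §A.1. A bound on the memory gives a rate.

**Theorem 4.3.** *Suppose that Assumption 4.1 holds. Let $\beta>0$, let $D$ and $K$ be positive integers, and let $\|\epsilon_k\|\le\varepsilon$ for $k\le K$.*

*(i) If $w_{k+1,i}\le(1-1/D)w_{k,i}$ for all $i\le k$, then*
$$
\|Q^*-Q^{\pi_K}\|\le\frac{H(\beta\log|\mathcal A|+17D)}{K}+10H^2\varepsilon.
$$

*(ii) If $w_{k,i}=0$ whenever $k-i\ge D$, then*
$$
\|Q^*-Q^{\pi_K}\|\le\frac{2H\beta\log|\mathcal A|+18H^3D\log(eK)}{K}+16H^2\varepsilon.
$$

The proof is outlined in §5 and completed in §A.2. Neither bound has a term that grows with the stepsize $1/\beta$, although consecutive policies may be far apart. Staleness leaves no error floor, and the coefficient of $\varepsilon$ does not depend on $D$. We do not claim that the factor $H^3$ in (ii) is optimal.

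We call an age profile *safe* if, without errors, $Q^{\pi_k}\to Q^*$ for every MDP of §2.1 and every $\beta>0$.

**Theorem 4.4.** *An age profile $\alpha$ is safe if and only if*

*(a) $\alpha_{-1}=0$ and $\alpha_0\ge\alpha_1\ge\alpha_2\ge\cdots$, or*

*(b) $\alpha_{-1}+\alpha_0=1$.*

*For any other profile, there is $\gamma_0<1$ such that each $\gamma\in(\gamma_0,1)$ admits constants $\beta_0,c>0$ with the following properties.*

*(i) For each $\beta\in(0,\beta_0]$, there is a two-action MDP on which, without errors, $(\pi_k)_{k\ge2}$ is periodic and*
$$
\sum_{k=1}^K\|Q^*-Q^{\pi_k}\|\ge cK \tag{4.1}
$$
*for all $K$.*

*(ii) There is a single two-action MDP on which (4.1) holds for all $\beta\in(0,\beta_0]$, all $K\le e^{c/\beta}$, and all errors with $\sum_k\|\epsilon_k\|\le c$.*

The proof is in §A.3. The uniform mixture of $\pi_k,\dots,\pi_{k-D+1}$ is therefore safe for every $D$. The single policy $\pi_{k-1}$ is unsafe, and so is the uniform mixture of $\pi_{k+1},\pi_k,\pi_{k-1}$. The rewards in (i) are tuned, and we do not claim that the cycle is attracting. Part (ii) shows that the failure survives small perturbations for a time exponential in the stepsize.

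For the sampled algorithm, we use off-policy versions of the approximation and conditioning assumptions of Fu et al. (2020).

**Assumption 4.5 (Closed and Well-Conditioned Features).** The class $\{\varphi^\top\omega:\omega\in\mathbb R^d\}$ is closed under $\mathbb T^\pi$ for every policy $\pi\propto\exp(\varphi^\top\theta)$. Also, $\Sigma=\mathbb E_\rho[\varphi\varphi^\top]\succeq\sigma I$ for some $\sigma>0$.

**Corollary 4.6.** *Under Assumption 4.5, run (3.4) with any $\beta>0$. With the full buffer, $Q^{\pi_k}\to Q^*$ almost surely. With the buffer of length $D$, for each $K\ge1$ and $\delta\in(0,1)$, it holds with probability at least $1-\delta$ that*
$$
\|Q^*-Q^{\pi_K}\|\le\frac{2H\beta\log|\mathcal A|+18H^3D\log(eK)}{K}+400H^2\sqrt{\frac{\log(4K/\delta)}{\sigma^3D}}.
$$

The proof is in §A.4. The corollary does not aim at optimal sample complexity. It shows that exact convergence is possible with one new transition per iteration, an arbitrary constant stepsize, and no off-policy correction.

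## 5 Proof Sketch

**Part 1 (Fading weights).** Throughout this part, Assumption 4.1 is in force. Let $U_t=\beta\log\langle\pi_t,e^{Q_t/\beta}\rangle$. Since $\beta\log(\pi_{t+1}/\pi_t)=Q_t-U_t$, every policy $\pi$ satisfies
$$
U_t-\langle\pi,Q_t\rangle=\beta\,\mathrm{KL}(\pi\|\pi_{t+1})-\beta\,\mathrm{KL}(\pi\|\pi_t). \tag{5.1}
$$
This identity is normally used with $\pi=\pi^*$. We also apply it to each stored policy. With $G_{i,t}=\beta\,\mathrm{KL}(\pi_i\|\pi_t)$, define
$$
R_k=\sum_{t<k}(U_t-V_t),\qquad g_t=\sum_{i=0}^tw_{t,i}G_{i,t},\qquad \chi_t=\sum_{i=0}^t(w_{t,i}-w_{t+1,i})G_{i,t+1}.
$$

**Interpretation of $R_k$, $g_t$, and $\chi_t$.** The term $R_k$ is the regret of the mixtures against a soft maximum of $W_k$. The term $g_t\ge0$ is the staleness held in the buffer. The term $\chi_t$ is the staleness discarded at iteration $t$, and Assumption 4.1 makes it nonnegative.

**Lemma 5.1.** *We have $U_t-V_t=g_{t+1}-g_t+\chi_t$. Hence $R_k=g_k+\sum_{t<k}\chi_t\ge0$.*

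Let $\bar Q_k=W_k/k$ and $E_k=\sum_{t=1}^k\|\epsilon_t\|$. Induction in (3.2) gives $-E_k\le Q_k\le1+E_k$. The next lemma shows that the last actor is at least as good as the average critic, and that the average critic is nearly optimal when $R_k$ is small.

**Lemma 5.2.** *For $k\ge1$,*
$$
Q^{\pi_k}\ge\bar Q_k-2HE_k/k, \tag{5.2}
$$
$$
kQ^*-W_k\le H\big(1+\beta\log|\mathcal A|+\|\gamma\mathbb PR_k\|+2E_k\big). \tag{5.3}
$$

To bound $R_k$, fix $b\in(0,1]$ and define
$$
Y_k=\sum_{t<k}b^{k-1-t}(Q_k-Q_t),\qquad J_k=\sum_{t<k}b^{k-1-t}\big(\chi_t-(1-b)g_t\big).
$$

**Lemma 5.3 (Averaged Double Contraction).** *For $k\ge0$,*
$$
Y_{k+1}\ge\gamma\mathbb P^{\mu_k}Y_k+\gamma\mathbb PJ_k+\xi_k,\qquad \xi_k=b^kQ_{k+1}+\sum_{t<k}b^{k-1-t}(\epsilon_{k+1}-\epsilon_{t+1}). \tag{5.4}
$$

This replaces (2.2). Suppose that there are no errors and $J_k\ge0$. Then $Y_k\ge0$ by induction, so $\gamma\mathbb PJ_k\le Y_{k+1}$. The sum of the $Y_k$ telescopes, which bounds the discarded staleness and hence the regret. We take $b=1$ for Theorem 4.2, and $b<1$ for the rates.

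**Part 2 (Unsafe profiles).** Suppose that $\alpha$ satisfies neither (a) nor (b). Let $D$ be the largest index with $\alpha_D>0$, so that $D\ge1$. Set $L=3D+6$, and regard $\alpha$ as a function on $\mathbb Z_L$ that vanishes outside $\{-1,\dots,D\}$. Let $\mathcal H$ be the Euclidean space of functions on $\mathbb Z_L$ with sum zero.

A *switch* consists of $q^0\in\mathcal H$ and $x\colon\mathbb Z_L\to\mathbb R$, where $x$ has one positive entry and all its other entries are negative. Its *inputs* are $q^0$ and $q^1$, where $q^1_t=q^0_t+x_{t+1}-x_t$. Its *output* is
$$
v^\beta_t=q^0_t+(x_{t+1}-x_t)\sum_{j=-1}^D\alpha_j\,p_\beta(x_{t-j}), \tag{5.5}
$$
where $p_\beta(z)=1/(1+e^{-z/\beta})$ and $p_0(z)=\mathbf 1\{z>0\}$. A switch describes a two-action state with $Q_t(s,a)=q^a_t$, $W_t(s,1)-W_t(s,0)=x_t$, and $V_t(s)=v_t^\beta$.

**Lemma 5.4 (Amplification).** *For every unit vector $\nu\in\mathcal H$, there is a switch with $\max\{\|q^0\|_2,\|q^1\|_2\}\le1<\nu^\top v^0$.*

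By compactness, the centered outputs of finitely many such switches have a convex hull that contains a ball of radius greater than one. Every input is then a discounted average of the previous outputs, up to a constant. The averaging coefficients become the transition probabilities, and the constants become the rewards.

## A Proofs of Theorems

In §A.1 and §A.2, we write $y_k=\|Y_k^-\|$, so that $y_0=0$.

### A.1 Proof of Theorem 4.2

Take $b=1$. Then $J_k=\sum_{t<k}\chi_t\ge0$ and $R_k=g_k+J_k$.

**Part 1.** We show that $\bar Q_k$ converges. The hypothesis on the errors gives $\sum_kE_k/k^2<\infty$ and, by Kronecker's lemma, $E_k/k\to0$. Since $\|\xi_k\|\le1+2E_{k+1}+k\|\epsilon_{k+1}\|$, the series $\sum_k\|\xi_k\|/(k+1)^2$ converges. By (5.4), $y_{k+1}\le\gamma y_k+\|\xi_k\|$. Hence
$$
\sum_{k\ge1}\frac{y_k}{k^2}\le H\sum_{k\ge0}\frac{\|\xi_k\|}{(k+1)^2}<\infty.
$$
Now $\bar Q_{k+1}-\bar Q_k=Y_k/(k(k+1))$, so the negative increments of $\bar Q_k$ are summable. By (5.2), $\bar Q_k$ is bounded above. Therefore it converges to some $\bar Q$, and $\sum_k\|Y_k\|/k^2<\infty$.

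**Part 2.** We show that $\bar Q=Q^*$. By (5.4),
$$
0\le\gamma\mathbb PJ_k\le Y_{k+1}+\gamma y_k+\|\xi_k\|.
$$
Thus $\sum_k\|\mathbb PJ_k\|/k^2<\infty$, which forces $\liminf_k\|\mathbb PJ_k\|/k=0$.

Let $\zeta_i=\|\max_a\bar Q(\cdot,a)-\langle\pi_i,\bar Q\rangle\|$. Since $\pi_i\propto\exp(i\bar Q_i/\beta)$ and $\bar Q_i\to\bar Q$, we have $\zeta_i\to0$. By (3.1),
$$
G_{i,k}\le-\beta\langle\pi_i,\log\pi_k\rangle\le\max_aW_k(\cdot,a)-\langle\pi_i,W_k\rangle+\beta\log|\mathcal A|.
$$
Because each fixed weight tends to zero, it follows that
$$
\frac{g_k}{k}\le\sum_{i=0}^kw_{k,i}\zeta_i+2\|\bar Q_k-\bar Q\|+\frac{\beta\log|\mathcal A|}{k}\longrightarrow0.
$$
Hence $\liminf_k\|\mathbb PR_k\|/k=0$, and (5.3) gives $\bar Q\ge Q^*$. Together with (5.2) and $Q^{\pi_k}\le Q^*$, this yields $\bar Q=Q^*$ and $Q^{\pi_k}\to Q^*$. ∎

### A.2 Proof of Theorem 4.3

Both bounds exceed one if $H\varepsilon>1/2$, so assume that $H\varepsilon\le1/2$. All iteration indices below are at most $K$. By induction,
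$$
-H\varepsilon\le Q_k\le Q^*+H\varepsilon. \tag{A.1}
$$
In particular, $Q_k$, $U_k$, and $V_k$ take values in $[-1/2,3/2]$.

**Part 1 (A common bound).** Let $b=1-1/n$ with $n>1$. By Lemma 5.1 and the summation formula (B.1) below,
$$
F_k:=\sum_{t<k}b^{k-1-t}(U_t-V_t)=g_k+J_k.
$$
We have $F_k\le2n$ and $F_{t+1}-F_t=U_t-V_t-F_t/n$. Summing over $t<k$ gives
$$
R_k\le2n+\frac1n\sum_{t<k}(J_t+g_t). \tag{A.2}
$$

Since $Q_{t+1}\ge-(t+1)\varepsilon$ and $(t+1)b^t\le n$, we have $\xi_t\ge-3n\varepsilon$. Write $j_t=\|(\gamma\mathbb PJ_t)^-\|$. Then (5.4) gives
$$
y_{t+1}\le\gamma y_t+j_t+3n\varepsilon,\qquad \gamma\mathbb PJ_t\le Y_{t+1}+\gamma y_t+3n\varepsilon.
$$
The first inequality implies $\sum_{t<k}y_t\le H\sum_{t<k}(j_t+3n\varepsilon)$. Telescoping gives
$$
\sum_{t=1}^kY_t=\sum_{l=1}^kb^{l-1}\sum_{t=l}^k(Q_t-Q_{t-l})\le2\sum_{l\ge1}lb^{l-1}=2n^2.
$$
We apply $\gamma\mathbb P$ to (A.2), insert these bounds, and use $\gamma H+1=H$ to obtain
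$$
\gamma\mathbb PR_k\le4n+3Hk\varepsilon+\frac{\gamma H}{n}\sum_{t<k}j_t+\frac1n\sum_{t<k}\gamma\mathbb Pg_t. \tag{A.3}
$$

**Part 2 (Proof of (i)).** The hypothesis gives $w_{t+1,i}\le(D-1)(w_{t,i}-w_{t+1,i})$, so $g_{t+1}\le D\chi_t$. Take $n=2D$. Then $b\ge1/2$ and
$$
g_{t+1}/n\le\chi_t/2\le b\chi_t.
$$
As $g_0=0$, each negative term of $J_k$ is dominated by the preceding positive term. Thus $J_k\ge0$ and $j_k=0$. Moreover, $n^{-1}\sum_{t<k}g_t\le\frac12\sum_{t<k}\chi_t\le R_k/2$. So (A.3) yields
$$
0\le\gamma\mathbb PR_K\le16D+6HK\varepsilon.
$$
Lemma 5.2 with $E_K\le K\varepsilon$ now proves (i).

**Part 3 (Proof of (ii)).** Let $Z\ge0$ be the largest entry of $kQ^*-W_k$ over $1\le k\le K$. We first use (5.4) with $b=1$. In that case $J_t\ge0$ and $\xi_t\ge-3(t+1)\varepsilon$, so $kQ_k-W_k\ge-3kH\varepsilon$. Hence
$$
Q^*-Q_k\le Z/k+3H\varepsilon. \tag{A.4}
$$

Let $V^+=V^*+H\varepsilon$. By (A.1), $V^+$ dominates both $U_l$ and $\langle\pi_i,Q_l\rangle$. Using (5.1), and then $w_{t,i}\le w_{l,i}$ for $i\le l\le t$, we get
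$$
g_t\le\sum_{i=0}^tw_{t,i}\sum_{l=i}^{t-1}\big(V^+-\langle\pi_i,Q_l\rangle\big)\le\sum_{l=\max\{0,t-D\}}^{t-1}(V^+-V_l).
$$
By (3.2) and (A.4),
$$
\gamma\mathbb P(V^+-V_l)\le Q^*-Q_{l+1}+H\varepsilon\le\frac{Z}{l+1}+4H\varepsilon.
$$
Therefore
$$
\Gamma:=\sum_{t<K}\|\gamma\mathbb Pg_t\|\le D\big(Z\log(eK)+4HK\varepsilon\big).
$$

We now return to (A.3) with $n=2H^2D\log(eK)$. Since $\chi_l\ge0$, we have $j_t\le n^{-1}\sum_{l<t}b^{t-1-l}\|\gamma\mathbb Pg_l\|$, and thus $\sum_{t<k}j_t\le\Gamma$. It follows that
$$
\gamma\mathbb PR_k\le4n+3HK\varepsilon+\frac{H\Gamma}{n}\le4n+5HK\varepsilon+\frac{Z}{2H}.
$$
By (5.3), $Z\le H(1+\beta\log|\mathcal A|+4n+7HK\varepsilon)+Z/2$. Hence
$$
Z\le2H\beta\log|\mathcal A|+18H^3D\log(eK)+14H^2K\varepsilon,
$$
and (5.2) proves (ii). ∎

### A.3 Proof of Theorem 4.4

**Part 1 (Safe profiles).** In case (a), the weights are $w_{k,i}=\alpha_{k-i}$ for $1\le i\le k$ and $w_{k,0}=\sum_{j\ge k}\alpha_j$. They satisfy the hypotheses of Theorem 4.2.

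Case (b) follows from a monotonicity argument like that of Liu et al. (2025). By (5.1), $\langle\pi_k,Q_k\rangle\le\langle\pi_{k+1},Q_k\rangle$, and $V_k$ lies between these two quantities. If $Q_{k+1}\ge Q_k$, then
$$
V_{k+1}\ge\langle\pi_{k+1},Q_{k+1}\rangle\ge\langle\pi_{k+1},Q_k\rangle\ge V_k,
$$
so $Q_{k+2}\ge Q_{k+1}$. Since $Q_1\ge Q_0$, the critics increase to a limit. By (3.1), the actors concentrate on the maximizers of this limit. The limit thus solves the Bellman optimality equation and equals $Q^*$. Finally, $\mathbb T^{\pi_{k+1}}Q_k\ge Q_{k+1}\ge Q_k$ implies $Q^{\pi_{k+1}}\ge Q_k$.

**Part 2 (Connecting the switches).** Suppose that neither (a) nor (b) holds. The open sets $\{\nu:\nu^\top v^0>1\}$ given by Lemma 5.4 cover the unit sphere of $\mathcal H$. Choose a finite subcover, indexed by a set $\mathcal S_0$. Write $q^{s,a}$, $x^s$, and $v^{s,\beta}$ for the data of the switch $s\in\mathcal S_0$.

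No $x^s_t$ is zero, so $v^{s,\beta}\to v^{s,0}$ as $\beta\to0$. Hence there are $\kappa>1$ and $\beta_1>0$ such that $\max_s\nu^\top v^{s,\beta}\ge\kappa$ for all unit $\nu\in\mathcal H$ and all $\beta\in[0,\beta_1]$. By separation, the convex hull of the projections of the $v^{s,\beta}$ onto $\mathcal H$ contains the ball of radius $\kappa$ about the origin.

Fix $\beta\in[0,\beta_1]$. Time shifts preserve the unit ball of $\mathcal H$. So there are distributions $\Lambda(\cdot|s,a)$ on $\mathcal S_0$ for which
$$
q^{s,a}_{t+1}-\kappa^{-1}\sum_{s'}\Lambda(s'|s,a)v^{s',\beta}_t\quad\text{does not depend on }t. \tag{A.5}
$$
Set $\gamma_0=1/\kappa$. Fix $\gamma\in(\gamma_0,1)$, and let $\tau=1/(\gamma\kappa)\in(0,1)$.

**Part 3 (Reaching the cycle).** For $s\in\mathcal S_0$ and $a\in\{0,1\}$, prescribe
$$
Q_0^\circ(s,a)=0,\qquad Q_1^\circ(s,a)=a\,x_2^s,\qquad Q_k^\circ(s,a)=q_k^{s,a}\quad(k\ge2).
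$$
Let $\pi_k^\circ$ be uniform for $k\le1$, and let $\pi_k^\circ(1|s)=p_\beta(x_k^s)$ for $k\ge2$. For $k\ge2$, we have $\sum_{t<k}(Q_t^\circ(s,1)-Q_t^\circ(s,0))=x_k^s$. So these sequences satisfy (3.1) when $\beta>0$.

Define $V_k^\circ=\sum_j\alpha_j\langle\pi^\circ_{k-j},Q_k^\circ\rangle$ and
$$
\varrho_k(s,a)=Q^\circ_{k+1}(s,a)-\kappa^{-1}\sum_{s'}\Lambda(s'|s,a)V_k^\circ(s').
$$
For $k\ge D+2$, we have $V_k^\circ(s)=v_k^{s,\beta}$. By (A.5), $\varrho_k=\varrho_{D+2}$ for all such $k$.

We now build an MDP $\mathcal M_\beta$, allowing real rewards for the moment. From $(s,a)$, it moves according to $\Lambda(\cdot|s,a)$ with probability $\tau$. Otherwise it enters a path $z_1\to\cdots\to z_{D+2}$ that belongs to $(s,a)$ alone and ends in an absorbing state with reward zero. The rewards are
$$
r(s,a)=\frac{\varrho_0(s,a)}{1-\gamma},\qquad r(z_h,\cdot)=\frac{\varrho_h(s,a)-\varrho_{h-1}(s,a)}{(1-\gamma)(1-\tau)\gamma^h}.
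$$
We add a start state with reward zero that moves uniformly to $\mathcal S_0$. Outside $\mathcal S_0$, the two actions are identical.

Whatever the policies are, $Q_k(z_1,\cdot)=(1-\gamma)\sum_{h=1}^{\min\{k,D+2\}}\gamma^{h-1}r(z_h,\cdot)$. The critic update on $\mathcal S_0$ therefore reads
$$
Q_{k+1}(s,a)=\varrho_k(s,a)+\kappa^{-1}\sum_{s'}\Lambda(s'|s,a)V_k(s').
$$
By induction, for $\beta>0$ the algorithm follows the prescribed sequences exactly. Its actor is $L$-periodic from $k=2$ on. For $\beta=0$, the prescribed sequences still satisfy the critic recursion. In both cases, we extend them to the other states by that recursion and uniform policies.

**Part 4 (Suboptimality).** Let $\Delta=\max_{s,a}(V^*(s)-Q^*(s,a))$ in $\mathcal M_\beta$. Then
$$
\|V^*-V_k^\circ\|\le\Delta+\|Q^*-Q_k^\circ\|\le\Delta+\gamma\|V^*-V^\circ_{k-1}\|,
$$
so $\limsup_k\|V^*-V_k^\circ\|\le H\Delta$. Some output $v^{s,\beta}$ has Euclidean distance at least $\kappa>1$ from every constant function. Hence $\Delta\ge1/(H\sqrt L)$.

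The maximum defining $\Delta$ is attained at a pair $(\hat s,\hat a)$ with $\hat s\in\mathcal S_0$. If $\pi(\hat a|\hat s)\ge1/2$, then $V^*(\hat s)-\langle\pi,Q^\pi\rangle(\hat s)\ge\Delta/2$. Evaluating at the start state gives
$$
\|Q^*-Q^\pi\|\ge\frac{\gamma}{2|\mathcal S_0|H\sqrt L}.
$$
This applies to $\pi_1^\circ$. Since $x^{\hat s}$ takes both signs, it also applies at least once in each period. It thus applies to at least $K/L$ of the first $K$ actors, which proves (4.1) in (i).

**Part 5 (Perturbations).** Run the algorithm on $\mathcal M_0$ with $\beta>0$ and errors $\epsilon_k$, and compare it with the prescribed sequences of $\mathcal M_0$. Let
$$
\eta=\min_{s,t}|x_t^s|,\qquad C=2\sup_k\|Q_k^\circ\|,\qquad S_k=\sum_{t=0}^k\|Q_t-Q_t^\circ\|.
$$
Suppose that $S_k\le\eta/4$. For $2\le j\le k+1$ and $s\in\mathcal S_0$, the difference $W_j(s,1)-W_j(s,0)$ is then within $\eta/2$ of $x_j^s$. It has the sign of $x_j^s$, and $|\pi_j(1|s)-\pi_j^\circ(1|s)|\le e^{-\eta/(2\beta)}$. For $j\le1$, both policies are uniform. Outside $\mathcal S_0$, $Q_t^\circ$ does not depend on the action. Thus, for $t\le k$,
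$$
\|Q_{t+1}-Q_{t+1}^\circ\|\le\gamma\|Q_t-Q_t^\circ\|+Ce^{-\eta/(2\beta)}+\|\epsilon_{t+1}\|.
$$
Summing gives $S_{k+1}\le H\big(C(k+1)e^{-\eta/(2\beta)}+\sum_t\|\epsilon_t\|\big)$.

For small enough $c$ and $\beta_0$, the right-hand side is at most $\eta/4$ whenever $k+1\le e^{c/\beta}$, $\beta\le\beta_0$, and $\sum_t\|\epsilon_t\|\le c$. By induction from $S_0=0$, the signs agree throughout this range. Part 4 then proves (ii).

**Part 6 (Normalization).** The rewards of $\mathcal M_\beta$ are bounded in absolute value by a constant $B$ that does not depend on $\beta\in[0,\beta_1]$. Replace $r$, $\beta$, and $\epsilon_k$ by $(r+B)/(2B)$, $\beta/(2B)$, and $\epsilon_k/(2B)$. By induction, the critic becomes $(Q_k+B(1-\gamma^k))/(2B)$ and the actors do not change. The rewards now lie in $[0,1]$, and all suboptimality gaps are divided by $2B$. Decreasing $c$ and $\beta_0$ completes the proof. ∎

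### A.4 Proof of Corollary 4.6

Let $w_{k,i}$ be the fraction of $j\in\mathcal B_k$ with $\max\{j,0\}=i$, and define $\epsilon_{k+1}$ by (3.2). These weights satisfy Assumption 4.1 for both buffers.

By Assumption 4.5, $r$ is linear in $\varphi$, and there are matrices $M_j$ with $\mathbb P^{\pi_j}(\varphi^\top\omega)=\varphi^\top M_j\omega$ for all $\omega$. Given the earlier tuples, $\varphi_j\varphi_j^\top$ has mean $\Sigma$ and $\varphi_j\varphi_j'^\top$ has mean $\Sigma M_j$. Let $\hat\Sigma_k$, $\hat B_k$, and $\bar M_k$ be the averages of $\varphi_j\varphi_j^\top$, $\varphi_j\varphi_j'^\top$, and $M_j$ over $\mathcal B_k$. Set
$$
\psi_k=\max\big\{\|\hat\Sigma_k-\Sigma\|_{\rm F},\ \|\hat B_k-\Sigma\bar M_k\|_{\rm F}\big\}.
$$

Theorem 3.5 of Pinelis (1994) implies the following. A sum of $N$ martingale differences in a Hilbert space, each of norm at most $2$, has norm at least $Nz$ with probability at most $2e^{-Nz^2/8}$. Hence
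$$
\Pr(\psi_k\ge z)\le4e^{-|\mathcal B_k|z^2/8}. \tag{A.6}
$$
If $\psi_k\le\sigma/2$, then $\hat\Sigma_k\succeq\sigma I/2$ and
$$
\epsilon_{k+1}=\gamma\varphi^\top\hat\Sigma_k^{-1}\big[(\hat B_k-\Sigma\bar M_k)\omega_k+(\Sigma-\hat\Sigma_k)\bar M_k\omega_k\big].
$$
Every $\omega$ satisfies $\|\omega\|_2\le\|\varphi^\top\omega\|/\sqrt\sigma$. Applying this to $\omega_k$ and $\bar M_k\omega_k$ gives
$$
\|\epsilon_{k+1}\|\le4\sigma^{-3/2}\psi_k\|Q_k\|. \tag{A.7}
$$

For the full buffer, (A.6) and the Borel–Cantelli lemma give $\psi_k=O(\sqrt{\log k/k})$ almost surely. By (A.7), eventually $\|Q_{k+1}\|\le1+\frac{1+\gamma}{2}\|Q_k\|$. So $Q_k$ is bounded and $\sum_k\|\epsilon_k\|/k<\infty$, and Theorem 4.2 applies.

For the buffer of length $D$, with probability at least $1-\delta$ we have $\psi_k\le z:=\sqrt{8\log(4K/\delta)/D}$ for all $k<K$. Let $\varepsilon=8\sigma^{-3/2}z$. The claimed bound is trivial if $H\varepsilon>1/2$. Otherwise $z\le\sigma/2$, because $\sigma\le1$. Induction with (A.7) then gives $\|Q_k\|\le1+H\varepsilon\le2$ and $\|\epsilon_{k+1}\|\le\varepsilon$ for $k<K$. Theorem 4.3(ii) gives the claim, since $16\cdot8\sqrt8<400$. ∎

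## B Proofs of Lemmas

### B.1 Proof of Lemma 5.1

Apply (5.1) to $\pi_i$ and average with the weights $w_{t,i}$. Since $G_{t+1,t+1}=0$,
$$
U_t-V_t=\sum_{i=0}^tw_{t,i}G_{i,t+1}-g_t=\chi_t+g_{t+1}-g_t.
$$
Summing over $t<k$ and using $g_0=0$ gives the second claim. ∎

### B.2 Proof of Lemma 5.2

Summing (5.1) gives $\sum_{t<k}U_t-\langle\pi,W_k\rangle=\beta\,\mathrm{KL}(\pi\|\pi_k)-\beta\,\mathrm{KL}(\pi\|\pi_0)$. The choices $\pi=\pi^*$ and $\pi=\pi_k$ yield
$$
\langle\pi^*,W_k\rangle-\beta\log|\mathcal A|\le\sum_{t<k}U_t\le\langle\pi_k,W_k\rangle.
$$
Since $Q_0=0$, summing (3.2) gives
$$
W_k+Q_k=k(1-\gamma)r+\gamma\mathbb P\Big(\sum_{t<k}U_t-R_k\Big)+\sum_{t=1}^k\epsilon_t.
$$
Using $R_k\ge0$ and $-E_k\le Q_k\le1+E_k$, we obtain
$$
\bar Q_k-Q^{\pi_k}\le\gamma\mathbb P^{\pi_k}(\bar Q_k-Q^{\pi_k})+2E_k/k,
$$
$$
kQ^*-W_k\le\gamma\mathbb P^{\pi^*}(kQ^*-W_k)+1+\beta\log|\mathcal A|+\|\gamma\mathbb PR_k\|+2E_k.
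$$
Taking the largest entry in each inequality proves (5.2) and (5.3). ∎

### B.3 Proof of Lemma 5.3

Every sequence $(f_t)$ satisfies
$$
\sum_{t<k}b^{k-1-t}(f_{t+1}-f_t)=f_k-b^kf_0-(1-b)\sum_{t<k}b^{k-1-t}f_t. \tag{B.1}
$$
Fix $k$, and let $h_t=\sum_{i=0}^kw_{k,i}G_{i,t}\ge0$, so that $h_k=g_k$. By (5.1), $U_t-\langle\mu_k,Q_t\rangle=h_{t+1}-h_t$. Subtracting this from the identity in Lemma 5.1 gives
$$
\langle\mu_k,Q_t\rangle-V_t=\chi_t+(g_{t+1}-h_{t+1})-(g_t-h_t).
$$
Apply (B.1) to $f=g-h$. As $f_k=0$, $f_0\le0$, and $f_t\le g_t$, we get
$$
\sum_{t<k}b^{k-1-t}\big(\langle\mu_k,Q_t\rangle-V_t\big)\ge J_k. \tag{B.2}
$$
On the other hand, by $Q_0=0$ and (3.2),
$$
Y_{k+1}=b^kQ_{k+1}+\sum_{t<k}b^{k-1-t}(Q_{k+1}-Q_{t+1})=\xi_k+\gamma\mathbb P\sum_{t<k}b^{k-1-t}(V_k-V_t).
$$
Writing $V_k-V_t=\langle\mu_k,Q_k-Q_t\rangle+(\langle\mu_k,Q_t\rangle-V_t)$ and using (B.2) proves (5.4). ∎

### B.4 Proof of Lemma 5.4

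Fix a unit vector $\nu\in\mathcal H$. For $i\in\mathbb Z_L$, define the cone $\mathcal C_i=\{x\le0:x_i=0\}$ and the linear forms
$$
\ell(x)=\sum_t\nu_t(x_{t+1}-x_t),\qquad \ell_i(x)=\sum_t\alpha_{t-i}\nu_t(x_{t+1}-x_t).
$$

**Part 1.** We claim that $\ell(x)\le0<\ell_i(x)$ for some $i$ and some $x\in\mathcal C_i$. Suppose not. By Farkas' lemma, for each $i$ there is $\lambda_i\ge0$ with $\ell_i-\lambda_i\ell\le0$ on $\mathcal C_i$. The coefficient of each $x_t$ with $t\ne i$ is then nonnegative, that is,
$$
(\alpha_{t-1-i}-\lambda_i)\nu_{t-1}\ge(\alpha_{t-i}-\lambda_i)\nu_t\qquad(t\ne i). \tag{B.3}
$$

Call $t$ a *descent* if $\nu_{t-1}>\nu_t$, and let $I_i=\{i-1,\dots,i+D+1\}$. We draw two consequences from (B.3).

1. If $\lambda_i>0$, every descent lies in $I_i$. Indeed, both values of $\alpha$ in (B.3) vanish for $t\notin I_i$.
2. If $\nu_t<0$, then $\lambda_{t-D}>0$. Otherwise (B.3), with $i=t-D$ and at position $t+1$, would give $\alpha_D\nu_t\ge0$.

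So every descent is within cyclic distance $D+1$ of every negative entry. Both exist, since $\nu$ is nonzero and sums to zero. Rotate the indices so that $0$ is a descent. By the two facts, the negative entries lie in $[-1,D+1]$, and all descents lie in $[-D-2,D+2]$.

Because (a) fails, there is $m\in\{-1,1,\dots,D\}$ with $\alpha_{m-1}<\alpha_m$. Take any $t\notin[-D-2,D+2]$. Then $\nu_t\ge0$ and $\nu_{t-1}\le\nu_t$. Put $i=t-m\ne t$. The set $I_i$ contains $t$ and has diameter $D+2$, so it misses the descent $0$. Hence $\lambda_i=0$, and (B.3) gives
$$
\alpha_m\nu_t\le\alpha_{m-1}\nu_{t-1}\le\alpha_{m-1}\nu_t.
$$
This forces $\nu_t=0$. Thus $\nu$ is supported in $[-D-2,D+2]$.

Let $t_1<t_2$ be the first and last points of the support in this interval, and take $i=t_1-D$. By (B.3), the sequence $f_t=(\alpha_{t-i}-\lambda_i)\nu_t$ is nonincreasing on $t=i,\dots,i+L-1$. Since $D\ge1$ and $L=3D+6$, neither $i$ nor $i-1$ is congruent to a point of the support. The first and last terms of the sequence are therefore zero, and so all its terms are zero.

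At $t_1$, this gives $\lambda_i=\alpha_D>0$. At $t_2$, it gives $\lambda_i=\alpha_{t_2-i}=0$, because $D<t_2-i\le L-2$. This contradiction proves the claim.

**Part 2.** Take $i$ and $x$ from Part 1. For $z>0$, define
$$
q^0=\nu,\qquad q^1_t=\nu_t+z(x_{t+1}-x_t),\qquad v_t=\nu_t+z\alpha_{t-i}(x_{t+1}-x_t).
$$
Since $\ell(x)\le0$, we have $\|q^1\|_2\le1+O(z^2)$, whereas $\nu^\top v=1+z\ell_i(x)$. So for small $z$,
$$
\nu^\top v>\max\{\|q^0\|_2,\|q^1\|_2\}.
$$
This strict inequality survives a small change of $x$ that makes $x_i$ positive and all other entries negative. The pair $(q^0,zx)$ is then a switch, and by (5.5) its output at $\beta=0$ is $v$. Dividing the pair by $\max\{\|q^0\|_2,\|q^1\|_2\}$ completes the proof. ∎
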